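\documentclass[11pt,a4paper]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=.9in]{geometry}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{lemma}{Lemma}
\newtheorem{assump}{Assumption}
\newtheorem{theorem}{Theorem}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\DeclareMathOperator{\dist}{dist}
\biboptions{authoryear}

\begin{document}
\begin{frontmatter}

\title{Polynomial Cuts and the Complexity of Stochastic Dynamic Programming with One or Several Storage Devices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how the cost of solving a multi-stage stochastic control problem with polynomial data grows with the accuracy $\epsilon$. The state is disturbed by additive noise with a uniform, histogram, or other piecewise polynomial density, and no convexity is assumed. For one state variable, we give a deterministic algorithm that under-approximates every expected cost-to-go to within $\epsilon$ by a point-wise maximum of polynomial cuts. On $T$ stages of bounded size it takes time $T\cdot2^{O(\sqrt{\log(T/\epsilon)\log\log(T/\epsilon)})}$, which grows more slowly than any power of $1/\epsilon$. For stages of size $L$ the exponent is of order $\sqrt{\log L\,\log(1/\epsilon)}$. We prove that this order is optimal, unconditionally for the total size of the cuts, and under the Exponential Time Hypothesis for the running time of any algorithm. With $n\geq2$ state variables the gain disappears. Even under uniform noise of constant width, the size of the cuts must be $\epsilon^{-\Omega(n)}$, and under the same hypothesis so must the running time. Polynomial structure therefore gives a superpolynomial advantage over gridding for one storage device, and in the worst case for one device only.
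\end{abstract}

\end{frontmatter}

\section{Introduction}

Dual Dynamic Programming (DDP) \citep{PP} bounds the cost-to-go of a multi-stage problem from below by a maximum of affine cuts. To treat nonlinear energy storage, \citet{HWL} extended it to polynomial costs, dynamics and constraints, and outlined a version for random disturbances. Their method returns a point-wise maximum of polynomials of moderate degree. They proposed this representation as an alternative both to a grid and to one polynomial of high degree. Their convergence theorem places the limiting bound between a moment relaxation and the true optimum, and gives no rate. The underlying question was left open: how much can polynomial data and polynomial cuts save over discretization?

Existing guarantees for long horizons grow at least like a power of $1/\epsilon$. With $n$ states, $m$ controls and Lipschitz data given by an oracle, discounted problems need order $\epsilon^{-(2n+m)}$ queries \citep{CT}. Sampling removes $n$ from the exponent when the control set is finite \citep{Rust}. Iteration bounds for nonconvex stochastic DDP have exponent about $n$ \citep{ZS,Leclere}. Rates for moment and sum-of-squares hierarchies in continuous-time control are at best algebraic in the degree \citep{KHJ,STL}. For a scalar state, \citet{HN} give a fully polynomial approximation scheme for convex problems. It has relative error and allows many controls, but its cost is again a power of $1/\epsilon$. On the negative side, the lower bounds of \citet{CT} and \citet{ZS} use functions that are hidden behind an oracle or have very long descriptions. They do not exclude fast algorithms for short polynomial formulas.

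Much higher accuracy is affordable when the noise is analytic. For uncontrolled systems, \citet{BGR} compute invariant measures in time polynomial in $\log(1/\epsilon)$ under Gaussian noise, whereas their bound for uniform noise is polynomial in $1/\epsilon$. Uniform and histogram disturbances leave singularities in the cost-to-go, and the number of these can grow exponentially with the horizon.

In this paper we settle the question for such disturbances, up to constant factors in the exponent. Let $L$ bound both the description length of one stage and the number of digits required. The contributions are as follows.
\begin{itemize}
\item For one state and a fixed number of controls, we compute $\epsilon$-accurate polynomial cuts for all $T$ stages in time $T L^{O(1)}2^{O(\sqrt{\log L\,\log(T/\epsilon)})}$ at a fixed noise level (Theorem~\ref{th:upper}). Informally, time $L^{O(k)}$ buys $k^2$ digits in base $L$, where a grid buys $O(k)$.
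\item We prove a matching lower bound, which already holds for a linear reservoir model (Theorem~\ref{th:single}). It is unconditional for cuts, and holds for all algorithms under the Exponential Time Hypothesis (ETH).
\item For every $n\geq2$ we prove lower bounds $\epsilon^{-\Omega(n)}$ of the same two kinds, with explicit data and uniform noise of constant width (Theorem~\ref{th:multiple}). A randomized grid attains $\epsilon^{-O(n)}$.
\end{itemize}
These are complexity results. The algorithm uses real algebraic decision procedures in place of the semidefinite programs of \citet{HWL}, and its constants are large.

The algorithm corrects a Bellman step by a coarse table. This device is familiar from two-grid methods for integral equations \citep{Atkinson}, and a recursive form of it appears in recent work on planning under noise \citep{Noise}. Here it is combined with a bound showing that one Bellman step, including the global minimization over continuous controls, increases the number of polynomial pieces only linearly. With two states the number of oscillations can instead be squared at every stage.

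Section~\ref{sec:problem} defines the problem. Section~\ref{sec:algorithm} gives the algorithm, and Section~\ref{sec:convergence} analyzes it. Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:conclusion} concludes.

\subsection{Notation and preliminaries}\label{sec:prelim}

Logarithms have base 2, $\|\cdot\|$ is the supremum norm, and $y_+=\max\{y,0\}$. A \emph{spline with $N$ pieces} is a function on a compact interval that is polynomial on each of $N$ intervals partitioning it. It need not be continuous. It is \emph{rational} if its knots and coefficients are. Polynomials are encoded densely, and time is counted in bit operations.

We use three standard facts of real algebraic geometry \citep[Chapters 5, 11 and 14]{BPR}. In them $s,D\geq2$, and the numbers of variables and quantifiers are bounded.
\begin{enumerate}
\item[(A1)] A set defined by a first-order formula in $s$ real polynomials of degree at most $D$ has a quantifier-free description by $(sD)^{O(1)}$ polynomials of degree $(sD)^{O(1)}$. A sentence with rational coefficients can be decided in time polynomial in its length.
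\item[(A2)] Any $s$ bivariate polynomials of degree at most $D$ have constant signs on the cells of a cylindrical decomposition of the plane. There are $(sD)^{O(1)}$ cells, each with a description as in (A1).
\item[(A3)] A semi-algebraic function is $C^2$ outside a closed set with empty interior. A univariate one is piecewise continuous and monotone.
\end{enumerate}

ETH states that for some $c>0$, 3-SAT on $b$ variables cannot be solved in time $O(2^{cb})$. By the sparsification lemma of \citet{IPZ} and the textbook reductions, ETH implies the same statement for 3-colouring of graphs on $b$ vertices, and for subset sum with $b$ positive integers of $O(b)$ bits.

\section{Problem statement and background}\label{sec:problem}

\subsection{Finite horizon problem}

Fix the numbers $n$ of states and $m$ of controls. Let $\mathbf Z=[0,1]^n$ and $\mathbf X=[0,2]^n$. At stage $t$ a disturbance $w_t$ is added to the stored level $z_{t-1}$, the resulting state $x_t$ is observed, and a control $u_t$ is chosen:
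\begin{equation}\label{eq:problem}
\min\ \mathbf E\sum_{t=1}^T l_t(x_t,u_t)\qquad\text{s.t.}\quad x_t=z_{t-1}+w_t,\quad (x_t,u_t)\in\mathbf C_t,\quad z_t=f_t(x_t,u_t).
\end{equation}
The minimum is over feedback policies, and $z_0\in\mathbf Z$ is given.

\begin{assump}\label{as:data}
The functions $l_t$ and $f_t$ are polynomials. The set $\mathbf C_t\subset\mathbf X\times[0,1]^m$ is a finite union of sets defined by finitely many non-strict polynomial inequalities. All coefficients are rational. Every $x\in\mathbf X$ has an admissible control, and $|l_t|\leq1$ and $f_t\in\mathbf Z$ on $\mathbf C_t$.
\end{assump}

\begin{assump}\label{as:noise}
All coordinates of $w_1,\ldots,w_T$ are independent. Each has a density that is a rational spline on $[0,1]$, vanishes elsewhere, and has total variation on $\mathbb R$ at most an integer $K$.
\end{assump}

The boxes and the cost bound are normalizations. Unions allow discrete operating modes, fixed charges and saturation. Uniform noise of width $\sigma$ has variation $2/\sigma$. The single borehole of \citet{HWL} has this form with $n=1$ and $m=2$ once a disturbance is added to the ground temperature, provided every state retains an admissible control.

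Let $0<\epsilon\leq1/2$ be the target accuracy. We call an integer $L\geq2$ a \emph{size parameter} if every stage has encoding length at most $L$ and
\[
L\geq\log(KT/\epsilon).
\]

\subsection{Value function approximation}

Split the Bellman operator into a minimization and an expectation:
\[
\cM_tU(x)=\inf_{u:\,(x,u)\in\mathbf C_t}\big\{l_t(x,u)+U(f_t(x,u))\big\},\qquad
\cE_tV(z)=\mathbf E\,V(z+w_t),\qquad \cB_t=\cE_t\cM_t.
\]
The expected cost-to-go functions on $\mathbf Z$ are $W_T=0$ and $W_{t-1}=\cB_tW_t$. The optimal value of \eqref{eq:problem} is $W_0(z_0)$.

Both $\cM_t$ and $\cE_t$ are nonexpansive in $\|\cdot\|$, and $\|\cM_tU\|\leq1+\|U\|$. Shifting a density of variation $K$ by $h$ changes it by at most $K|h|$ in $L^1$. Hence, for bounded Borel $V$,
\begin{equation}\label{eq:smoothing}
|\cE_tV(z)-\cE_tV(z')|\leq K\,\|V\|\,|z-z'|_1 .
\end{equation}
In particular $\|W_t\|\leq T-t$, and $W_t$ is $KT$-Lipschitz.

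A \emph{cut} is a polynomial $v$ with $v\leq W_t$ on $\mathbf Z$. We seek cuts $v_{t,1},\ldots,v_{t,N}$ such that
\begin{equation}\label{eq:goal}
W_t-\epsilon\ \leq\ \max_i v_{t,i}\ \leq\ W_t\qquad\text{on }\mathbf Z .
\end{equation}
The policy that uses this maximum in place of $W_t$ loses at most $\epsilon$ per stage.

For $n=1$, neither extreme of this representation escapes a power of $1/\epsilon$. A single polynomial needs degree $\Omega(1/\epsilon)$ at a kink, by Bernstein's theorem on $|z|$. A spline of fixed degree $d$ needs $\Omega(\epsilon^{-1/(d+1)})$ pieces on an interval where the derivative of order $d+1$ is bounded away from zero. The number of cuts and their degree must grow together.

\section{Multilevel polynomial cuts}\label{sec:algorithm}

In this section and the next, $n=1$ and implied constants depend only on $m$. We may assume that $L$ exceeds any such constant and that $\epsilon$ is a power of 2.

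The algorithm stores $k+1$ splines $U_t^0,\ldots,U_t^k$ per stage. Level 0 is a coarse table. Level $j$ comes from level $j-1$ of the following stage by one Bellman step, and is then corrected to agree with the most accurate level on the coarse mesh. Thus no spline is more than $k$ Bellman steps away from a table, which limits its size. The corrections carry the information about the rest of the horizon.

Put $M=T+1$, let $k$ be the least positive integer with $L^{k^2}\geq8TM/\epsilon$, and set
\begin{equation}\label{eq:parameters}
\gamma=L^{-k},\qquad \lambda=4K/\gamma,\qquad \delta=M\gamma^{k+1},\qquad \eta=\delta/16,\qquad d=\lceil\log(8M/\eta)\rceil .
\end{equation}
Then $T\delta\leq\epsilon/8$. Since $L\geq\log(KT/\epsilon)$, the quantities $k^2\log L$, $\log\lambda$ and $d$ are all $O(L)$.

\subsection{The single-stage step}\label{sec:step}

Given a rational spline $U$, let $V=\cM_tU$. We fit a spline $\widehat V$ to $V$ in rounds, starting with the single pending interval $[0,2]$.
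\begin{enumerate}
\item For each pending closed interval $J$, compute a polynomial $p_J$ of degree at most $d$ with dyadic coefficients. It must lie within $\eta/4$, on $J$, of the interpolant of $V$ at $d+1$ equally spaced points of $J$.
\item If $|V-p_J|\leq\eta/2$ throughout $J$, accept $J$ and put $\widehat V=p_J$ there. Otherwise reject $J$.
\item If the intervals rejected in this round have total length at most $\eta/(4KM)$, put $\widehat V=0$ on them and stop. Otherwise their halves are pending in the next round.
\end{enumerate}
The values at shared endpoints are immaterial. The approximate Bellman step is
\[
\widehat{\cB}_tU:=\cE_t\widehat V,
\]
where the integral is computed exactly.

\subsection{The backward recursion}

Divide $[0,1]$ into $\lambda$ equal intervals. Let $\cP F$ be the step function that takes on each of them the value of $F$ at its left endpoint. Algorithm~\ref{alg} states the recursion.

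\begin{algorithm}[ht]
\caption{Multilevel polynomial cuts}\label{alg}
\begin{algorithmic}[1]
\State $U_T^j\gets0$ for $j=0,\ldots,k$
\For{$t=T,\ldots,1$}
\State $F^{-1}\gets0$, and $F^j\gets\widehat{\cB}_tU_t^j$ for $j=0,\ldots,k$ \Comment{Section~\ref{sec:step}}
\State $U_{t-1}^j\gets F^{j-1}+\cP(F^k-F^{j-1})$ for $j=0,\ldots,k$
\State Convert $U_{t-1}^k$ into cuts \Comment{Section~\ref{sec:cuts}}
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Construction of the cuts}\label{sec:cuts}

Let $U=U_t^k$ and $r_0=\epsilon/(16KT)$. We form triples $(p,\zeta,r)$ consisting of a polynomial, a centre and a radius.
\begin{itemize}
\item Each knot $\zeta$ of $U$, including 0 and 1, gives $(U(\zeta),\zeta,r_0)$, with a constant polynomial.
\item Each piece with endpoints $\alpha<\beta$ and polynomial $p$ gives $(p,\alpha+2r,r)$ and $(p,\beta-2r,r)$. Here $r$ runs through $(\beta-\alpha)/4,(\beta-\alpha)/8,\ldots$, ending with the first value that is at most $r_0$.
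\end{itemize}
The intervals $[\zeta-r,\zeta+r]$ cover $[0,1]$. For each triple, let $\Lambda$ be $T$ plus the sum of the absolute values of the coefficients of $p$, and output
\begin{equation}\label{eq:cut}
v(z)=p(z)-\frac{\epsilon}{4}-\Lambda\Big(\frac{z-\zeta}{2r}\Big)^{2s},\qquad s=\lceil\log(2\Lambda/\epsilon)\rceil .
\end{equation}

\section{Convergence properties}\label{sec:convergence}

Lemmas~\ref{le:local}--\ref{le:step} show that one step turns $N$ pieces into at most $L^{O(1)}N$ pieces. The linear dependence on $N$ is essential, because the bound $N^{O(1)}$ given directly by (A1) is useless after $k$ steps. Lemma~\ref{le:levels} shows that each level gains a factor $\gamma$ in accuracy. Theorem~\ref{th:upper} combines the two estimates.

Call a set, or a function through its graph, \emph{tame} if it has a quantifier-free description by $L^{O(1)}$ real polynomials of degree $L^{O(1)}$. By (A1), a formula of bounded length in tame sets defines a tame set. A tame subset of $\mathbb R$ has $L^{O(1)}$ boundary points.

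\begin{lemma}\label{le:local}
Let $U$ be a spline with $N\leq2^{L^2}$ pieces. There are $L^{O(1)}N$ points that divide $[0,2]$ into open intervals with the following property. For each interval $I$ there is a set of $L^{O(1)}$ pieces such that, for all $x\in I$, the infimum $\cM_tU(x)$ is unchanged when $f_t(x,u)$ is restricted to these pieces.
\end{lemma}

\begin{proof}
Let $\psi(x,z)=\min\{l_t(x,u):(x,u)\in\mathbf C_t,\ f_t(x,u)=z\}$, defined on the set $\mathbf D\subset\mathbb R^2$ where this problem is feasible. Both $\psi$ and $\mathbf D$ are tame, and
\[
\cM_tU(x)=\inf\{\psi(x,z)+U(z):(x,z)\in\mathbf D\}.
\]
The set of points near which $\psi$ is defined and $C^2$ is tame. So is its subset where $\partial_x\partial_z\psi\leq0$. Take a cylindrical decomposition adapted to these two sets and to $\mathbf D$. Subdivide its base so that all boundary functions are monotone. Apart from $L^{O(1)}$ vertical lines, $\mathbf D$ is then a union of $L^{O(1)}$ graphs $z=\alpha(x)$ and open bands $\alpha(x)<z<\beta(x)$, each over an open interval. By (A3), on each band $\psi$ is $C^2$, and $\partial_x\partial_z\psi$ is either nonpositive or positive throughout.

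It suffices to treat one cell and then take a common refinement. Number the pieces $J_1,\ldots,J_N$ from left to right. For a graph, the set of $x$ with $\alpha(x)\in J_i$ is an interval, so $2N$ points suffice.

Consider a band. By monotonicity of $\alpha$ and $\beta$, the set of $x$ for which $J_i$ meets the window $(\alpha(x),\beta(x))$ is an interval. So is the set of $x$ for which $J_i$ lies inside the window. Mark the at most $4N$ endpoints. When $J_i$ lies inside the window, put
\[
V_i(x)=\inf_{z\in J_i}\{\psi(x,z)+U(z)\}.
\]

A \emph{block} is a subset of $\{1,\ldots,N\}$ of the form $\{r2^s+1,\ldots,(r+1)2^s\}$. For a block $B$, let $I_B$ be the interval of $x$ for which all pieces of $B$ lie inside the window. The rectangle $I_B\times\bigcup_{i\in B}J_i$ lies in the band. Suppose that $\partial_x\partial_z\psi\leq0$. For $x<x'$ in $I_B$, $i<j$ in $B$, $z\in J_i$ and $z'\in J_j$, integration over a subrectangle gives
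\[
\psi(x,z)+\psi(x',z')\leq\psi(x,z')+\psi(x',z).
\]
Adding $U(z)+U(z')$ and taking infima yields $V_i(x)+V_j(x')\leq V_j(x)+V_i(x')$. Thus $V_j-V_i$ is nonincreasing on $I_B$, and the least index minimizing $V_i(x)$ over $B$ is nondecreasing in $x$. For the opposite sign of $\partial_x\partial_z\psi$ it is nonincreasing. In both cases it changes at fewer than $|B|$ points. Mark these for all blocks, which adds at most $N\log(2N)$ points.

Between consecutive marked points, the pieces inside the window form a fixed run of consecutive indices. This run is a union of at most $2\log(2N)$ blocks, and each block has a fixed minimizing index. At most two further pieces meet the window. Hence $O(\log 2N)=O(L^2)$ pieces suffice for the band.
\end{proof}

The next lemma uses a derivative estimate from the Yomdin--Gromov parametrization of semi-algebraic sets \citep{Gromov}.

\begin{lemma}\label{le:smooth}
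Let $U$ have $N\leq2^{L^2}$ pieces of degree at most $L^2$, and let $V=\cM_tU$. There is a set $\Sigma$ of $L^{O(1)}N$ points such that, on every interval $J\subset[0,2]$ with $\dist(J,\Sigma)>11|J|$, the interpolant of $V$ at $d+1$ distinct points of $J$ has error at most $2^{-d}\|V\|$.
\end{lemma}

\begin{proof}
Start with 0, 2 and the points of Lemma~\ref{le:local}. On each resulting interval $V$ is tame. We add $L^{O(1)}$ further points to each of them.

First add the discontinuities of $V$. The graph of $V$ has empty interior, so it lies in the zero set of the product $Q(x,y)$ of the nonzero polynomials describing it. Delete repeated factors of $Q$ and factors independent of $y$. By continuity we still have $Q(x,V(x))=0$. Let $D=\deg Q=L^{O(1)}$. The polynomials $Q$ and $Q_y=\partial Q/\partial y$ are coprime, so they have at most $D^2$ common zeros. Add the abscissae of these zeros.

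On each remaining interval $V$ is analytic by the implicit function theorem, so its graph lies on one irreducible factor of $Q$. Repeated implicit differentiation gives
\[
V^{(j)}(x)=\frac{P_j(x,V(x))}{Q_y(x,V(x))^{2j-1}},\qquad\deg P_j\leq2jD .
\]
By B\'ezout's theorem, $V^{(j)}$ either vanishes identically on the interval or has at most $2jD^2$ zeros there. Add the isolated zeros for $j=d+1$ and $j=d+2$. This defines $\Sigma$. Between its points, $|V^{(d+1)}|$ is monotone.

Let $x\in J$ and $r=11|J|$. On one of $[x-r,x]$ and $[x,x+r]$ we have $|V^{(d+1)}|\geq|V^{(d+1)}(x)|$. On that interval take the finite difference of $V$ of order $d+1$ and step $r/(d+1)$. Its modulus is at most $2^{d+1}\|V\|$, so the mean value theorem for differences gives
\[
|V^{(d+1)}(x)|\leq\|V\|\,\big(2(d+1)/r\big)^{d+1}.
\]
The interpolation error is therefore at most
\[
\frac{|J|^{d+1}}{(d+1)!}\sup_J|V^{(d+1)}|\leq(2e/11)^{d+1}\|V\|\leq2^{-d}\|V\|.\qedhere
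\]
\end{proof}

\begin{lemma}\label{le:step}
There is a constant $a$ with the following property. Let $U$ be a rational spline with $N\leq2^{L^2}$ pieces of degree at most $L^2$, and suppose $\|\cM_tU\|\leq2M$. Then
\[
\|\widehat{\cB}_tU-\cB_tU\|\leq\eta ,
\]
and $\widehat{\cB}_tU$ is a rational spline with at most $L^aN$ pieces, each of degree at most $L^2$ and encoding length at most $L^a$. It is computed in time polynomial in $L$ and the encoding length of $U$.
\end{lemma}

\begin{proof}
We have $2^{-d}\cdot2M\leq\eta/4$. By Lemma~\ref{le:smooth}, every rejected interval $J$ is therefore within $11|J|$ of $\Sigma$. Each round rejects at most $24|\Sigma|$ intervals, so the procedure stops after $O(\log(|\Sigma|KM/\eta))=O(L^2)$ rounds. It examines $L^{O(1)}N$ intervals in total.

The accepted intervals contribute at most $\eta/2$ to $\|\cE_t(V-\widehat V)\|$. The density is bounded by $K$, so the others contribute at most $K\cdot2M\cdot\eta/(4KM)=\eta/2$.

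The interpolation nodes are at least $2^{-O(L^2)}$ apart. The Lagrange basis polynomials therefore have coefficients of modulus at most $2^{L^{O(1)}}$. It suffices to find the values of $V$ to $L^{O(1)}$ bits by bisection, and to round the coefficients of $p_J$ to $L^{O(1)}$ bits. These lengths do not depend on the bit lengths in $U$. Each bisection step and each acceptance test is a sentence with a bounded number of variables, and is decided in polynomial time by (A1).

Finally, $\cE_t\widehat V$ is a spline of degree at most $d+L+1\leq L^2$. Each of its interior knots is the difference between a knot of $\widehat V$ and one of the $O(L)$ knots of the density. Its coefficients are sums of integrals of products of polynomial pieces. They have modulus at most $2^{L^{O(1)}}$. They also have a common denominator of $L^{O(1)}$ bits, because all data of $\widehat V$ are dyadic and the whole density has encoding length at most $L$.
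\end{proof}

\begin{lemma}\label{le:levels}
For $t=T,\ldots,0$ and $j=0,\ldots,k$, the following hold.
\begin{enumerate}
\item[(a)] $U_t^j$ has at most $N_j:=\lambda(2L^a)^j$ pieces, each of degree at most $L^2$ and encoding length $L^{O(1)}$.
\item[(b)] $\|U_t^k-U_t^j\|\leq M\gamma^{j+1}$.
\item[(c)] $\|U_t^k-W_t\|\leq(T-t)\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
The claims hold for $t=T$. Assume them for some $t\geq1$. By (c), $\|U_t^k\|\leq T$, so $\|\cM_tU_t^k\|\leq M$. By (b), $\|\cM_tU_t^j\|\leq2M$. Also $N_k=2^{O(L)}\leq2^{L^2}$. Thus Lemma~\ref{le:step} applies at every level.

The spline $U_{t-1}^0$ has $\lambda$ pieces. For $j\geq1$, the spline $U_{t-1}^j$ has at most $L^aN_{j-1}+\lambda\leq N_j$ pieces. Each is a piece of $F^{j-1}$ shifted by a value of $F^k-F^{j-1}$ at a mesh point. The bound on encoding lengths in Lemma~\ref{le:step} does not depend on the lengths of its input, so these lengths do not accumulate over the stages. This proves (a).

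Put $V_0=\cM_tU_t^k$, and $V_j=\cM_tU_t^k-\cM_tU_t^{j-1}$ for $j\geq1$. Then $\|V_j\|\leq M\gamma^j$ for all $j$, and $F^k-F^{j-1}$ is within $2\eta$ of $\cE_tV_j$. By the update rule,
\[
F^k-U_{t-1}^j=(\mathrm{Id}-\cP)(F^k-F^{j-1}).
\]
The operator $\mathrm{Id}-\cP$ has norm at most 2. Together with \eqref{eq:smoothing} and \eqref{eq:parameters}, this gives
\begin{equation}\label{eq:gain}
\|F^k-U_{t-1}^j\|\leq\frac{K}{\lambda}M\gamma^j+4\eta=\frac{M\gamma^{j+1}}4+\frac{\delta}{4}\leq\frac{M\gamma^{j+1}}2 .
\end{equation}
Adding \eqref{eq:gain} for the levels $j$ and $k$ proves (b). For level $k$ it also gives $\|U_{t-1}^k-\cB_tU_t^k\|\leq\delta/2+\eta\leq\delta$. Since $\cB_t$ is nonexpansive, (c) follows.
\end{proof}

\begin{theorem}\label{th:upper}
Let $n=1$, let Assumptions~\ref{as:data} and~\ref{as:noise} hold, and let $L$ be a size parameter. For every $t<T$, Algorithm~\ref{alg} returns at most
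\[
K\,L^{O(1)}\,2^{O(\sqrt{\log L\,\log(T/\epsilon)})}
\]
rational cuts of degree $L^{O(1)}$ that satisfy \eqref{eq:goal}. Its total running time is
\[
T\,(KL)^{O(1)}\,2^{O(\sqrt{\log L\,\log(T/\epsilon)})}.
\]
\end{theorem}

\begin{proof}
Lemma~\ref{le:levels} gives $\|U_t^k-W_t\|\leq\epsilon/8$. Every triple of Section~\ref{sec:cuts} satisfies $|p(z)-W_t(z)|\leq\epsilon/4$ for $z\in[0,1]$ with $|z-\zeta|<2r$. For a knot this follows from $2KTr_0=\epsilon/8$. For a piece it holds because $p=U_t^k$ on that interval.

Hence the polynomial \eqref{eq:cut} satisfies $v\leq W_t$ where $|z-\zeta|<2r$. Elsewhere on $[0,1]$ we have $v\leq p-\Lambda\leq-T\leq W_t$. Where $|z-\zeta|\leq r$ we have $v\geq W_t-\epsilon/2-\Lambda4^{-s}\geq W_t-\epsilon$. These last intervals cover $[0,1]$, which proves \eqref{eq:goal}.

Each piece gives $O(L)$ cuts, and their degree is $L^{O(1)}$ because $\log\Lambda=L^{O(1)}$. The number of pieces is at most $N_k=4KL^k(2L^a)^k=KL^{O(k)}$. The algorithm takes $T(k+1)$ single-stage steps, each polynomial in $L$ and $N_k$. Finally, $k=O(1+\sqrt{\log(T/\epsilon)/\log L})$.
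\end{proof}

If $K$ and the stage descriptions are bounded, we can take $L=O(\log(T/\epsilon))$. The running time is then $T\,(T/\epsilon)^{o(1)}$. Replacing $\epsilon$ by $\epsilon/T$ leaves the form of the bounds unchanged and gives an $\epsilon$-optimal policy.

The theorem extends to data that depend on an observed exogenous Markov chain with at most $L$ states, such as a price regime. One stores $k+1$ splines per regime. A Bellman step becomes a convex combination of at most $L$ of the steps above, which changes only the constant $a$. Lemma~\ref{le:levels} then holds with the maximum of the norms over the regimes.

\section{Lower bounds}\label{sec:lower}

We now show that Theorem~\ref{th:upper} is sharp, and that it has no analogue for $n\geq2$. An \emph{$(N,d)$-approximation} of $W_0$, with $N,d\geq1$, is a maximum of $N$ polynomials of degree at most $d$ that lies within $\epsilon$ of $W_0$ on $\mathbf Z$. Bounds on $N$ and $d$ apply however the polynomials are obtained. The bounds on running time apply already to computing the single number $W_0(z_0)$.

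\subsection{Single storage system}

Consider a reservoir of capacity 1 that collects random inflows and pays for its shortfall at the end. Take $n=m=1$ and $f_t=u$. For $t<T$ let $l_t=0$ and $0\leq u\leq\min\{x,1\}$. Let $l_T=u$, with $(1-x)_+\leq u\leq1$. This is a stochastic linear program, and backward induction gives
\[
W_0(z)=\mathbf E\,(1-z-w_1-\cdots-w_T)_+ .
\]

Let $s_1,\ldots,s_b$ be positive integers whose sum is less than an integer $R$. Divide them into $T\leq b$ groups of size at most $g$, and let $S_t$ be the sum of a uniformly random subset of group $t$. Put $\sigma=1/(2R)$ and
\[
w_t=\sigma S_t+\xi_t,
\]
where $\xi_t$ is uniform on $[0,1/2]$ and all variables are independent. The density of $w_t$ is a histogram with $K=4$. Each stage has encoding length $O(2^g(g+\log R))$.

As in hardness proofs for volumes and stochastic programs \citep{DF,HKW}, we recover subset counts from values of a piecewise polynomial function. Put
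\[
h=\frac{\sigma}{T+2},\qquad \epsilon_0=\frac{2^{-b}h^{T+1}}{16\,(T+1)!},\qquad
\cD G(y)=\sum_{i=0}^{T+2}(-1)^i\binom{T+2}{i}G(1-y+ih)
\]
for $y\in[\sigma,1/2]$. If $\log R=O(b)$, then $\log(1/\epsilon_0)=O(Tb)$.

\begin{lemma}\label{le:count}
Let $\|G-W_0\|\leq\epsilon_0$ and $j\in\{1,\ldots,R-1\}$. Then $\cD G(j\sigma)<2^{T+3}\epsilon_0$. Moreover, $\cD G(j\sigma+h)>2^{T+3}\epsilon_0$ if and only if some subset of $s_1,\ldots,s_b$ has sum $j$.
\end{lemma}

\begin{proof}
Let $S=\sum_tS_t$. For $y\leq1/2$, integration over $\xi_1,\ldots,\xi_T$ gives
\[
W_0(1-y)=\frac{2^T}{(T+1)!}\,\mathbf E\,(y-\sigma S)_+^{T+1}.
\]
The function $\sum_i(-1)^i\binom{T+2}{i}(y-ih)_+^{T+1}$ vanishes for $y\leq0$ and equals $h^{T+1}$ at $y=h$. It also vanishes for $y\geq\sigma$, where it is a difference of order $T+2$ of a polynomial of degree $T+1$. Hence $\cD W_0(j\sigma)=0$, and $\cD W_0(j\sigma+h)$ is $2^{T+4}\epsilon_0$ times the number of subsets with sum $j$. Both claims follow from $|\cD G-\cD W_0|\leq2^{T+2}\epsilon_0$.
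\end{proof}

\begin{theorem}\label{th:single}
There is an absolute constant $c>0$ such that the following hold for reservoir problems with $K=4$ and $T\leq L$.
\begin{enumerate}
\item[(i)] For every integer $L\geq1/c$ and every $\epsilon$ with $2^{-L/2}\leq\epsilon\leq L^{-1/c}$, there is a problem with size parameter $L$ for which every $(N,d)$-approximation of $W_0$ satisfies
\[
Nd\geq2^{c\sqrt{\log L\,\log(1/\epsilon)}}.
\]
\item[(ii)] Under ETH, no algorithm computes $W_0(z_0)$ to within $\epsilon$ in time $L^{O(1)}2^{c\sqrt{\log L\,\log(1/\epsilon)}}$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Take $g=\lfloor\frac14\log L\rfloor$, $T=\lfloor c'\sqrt{\log(1/\epsilon)/\log L}\rfloor$, $b=gT$, $s_i=2^{i-1}$ and $R=2^b$. Since $\log(1/\epsilon_0)=O(gT^2)$, a small absolute constant $c'$ gives $\epsilon\leq\epsilon_0$. For small $c$ we have $T\geq1$. The stage length is $O(L^{1/4}\sqrt{L\log L})$, so $L$ is a size parameter.

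Let $G$ be an $(N,d)$-approximation. Two distinct polynomials agree at no more than $d$ points, so $G$ is a continuous spline with at most $dN^2$ pieces. Thus $\cD G-2^{T+3}\epsilon_0$ is a continuous spline with at most $(T+3)dN^2$ pieces, and its zero set has at most $(T+3)d^2N^2$ components.

Every $j<R$ is a subset sum. By Lemma~\ref{le:count}, this spline changes sign at least $2^b-1$ times. For large $L$ it follows that $Nd\geq2^{b/4}$, and $b=\Omega(\sqrt{\log L\,\log(1/\epsilon)})$.

(ii) Given a subset sum instance with $\log R=O(b)$, take $g=\lceil\log b\rceil$, $T=\lceil b/g\rceil$ and $\epsilon=\epsilon_0$. There is a size parameter $L=O(b^2)$, and $\log L\,\log(1/\epsilon)=O(b^2)$. By Lemma~\ref{le:count}, $T+3$ approximate values of $W_0$ decide the instance. The supposed algorithm would do this in time $b^{O(1)}2^{O(cb)}$, which contradicts ETH for small $c$.
\end{proof}

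\subsection{Multiple storage systems}

Fix $n\geq2$. Take $m=n$ and $f_t=u$, and let $w_t$ be uniform on $[0,1]^n$, so that $K=2$. Let $\mathbf Z_0=[1/8,3/8]^n$, with centre $u^\circ$. Each $\mathbf C_t$ will be a finite union of rational polyhedra in $\mathbf X\times\mathbf Z_0$. The only nonzero cost is $l_T=(u_1-1/4)^2$.\footnote{A union of $P$ polyhedra can be written as one system of polynomial inequalities of degree $O(P)$. Restrict one extra control to $P$ values, and multiply the inequalities of each polyhedron by the corresponding Lagrange polynomial. The results therefore also hold for the constraint sets of \citet{HWL}.}

We build the stages backwards. The first task is to pass fine information through noise of constant width. Let $\Phi=l_t+W_t$, regarded as a function of $u\in\mathbf Z_0$. A \emph{query} is a function
\[
G(y)=\min\{\Phi(u):(y,u)\in\mathbf R\},\qquad y\in[0,1/2]^I .
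\]
Here $I$ is a proper subset of $\{1,\ldots,n\}$ with one or two elements. The set $\mathbf R\subset[0,1/2]^I\times\mathbf Z_0$ is a finite union of rational polyhedra that offers some $u$ for every $y$. If $|I|=2$, we require that averaging $G$ over either variable gives a constant. Write $\overline G$ for the mean of $G$, and $\cS_hG(y)$ for its average over the cube of side $h$ centred at $y$.

\begin{lemma}\label{le:channel}
Let $G_1,\ldots,G_H$ be queries with index sets $I_1,\ldots,I_H$, and let $h\in(0,1/4]$ be rational. Put $\pi_e=4^{|I_e|-n}/H$. There is a set $\mathbf C_t$ for which
\begin{equation}\label{eq:channel}
W_{t-1}(z)=\kappa+\sum_{e=1}^H\pi_e\,h^{|I_e|}\,\cS_hG_e(z_{I_e}),\qquad z\in\mathbf Z_0,
\end{equation}
where
\[
\kappa=\Big(1-\sum_e\pi_e(\tfrac12+h)^{|I_e|}\Big)\Phi(u^\circ)+\sum_e\pi_e\big((\tfrac12+h)^{|I_e|}-h^{|I_e|}\big)\overline G_e .
\]
The set $\mathbf C_t$ is constructed from $h$ and the sets $\mathbf R_e$ in polynomial time. Its number of polyhedra is polynomial in their total number in the sets $\mathbf R_e$.
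\end{lemma}

\begin{proof}
Fold each coordinate of $x=z+w_t$ by setting
\[
y_i=(x_i-h/2)\bmod(1-h)\ \in[0,1-h).
\]
The range of $x_i-h/2$ consists of $[z_i-h/2,z_i+h/2]\subset[0,1/2]$, followed by one full period. Hence the $y_i$ are independent, with densities
\begin{equation}\label{eq:density}
1_{[0,1-h)}+1_{[z_i-h/2,\,z_i+h/2]} .
\end{equation}

Let $\mathbf Y_e$ be the box where $y_i<1/2$ for $i\in I_e$ and $y_i\in[1/2,3/4)$ for $i\notin I_e$, with the first coordinate outside $I_e$ further restricted to the $e$th of $H$ equal parts of $[1/2,3/4)$. These boxes are disjoint. For $y\in\mathbf Y_e$, admit the controls with $(y_{I_e},u)\in\mathbf R_e$. For all other $y$, admit only $u^\circ$. The map $x\mapsto y$ is a translation on each of at most $4^n$ boxes. The closure $\mathbf C_t$ of the admitted set is therefore a union of polyhedra of the stated size. Taking the closure affects only a null set of states.

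The conditions on the coordinates outside $I_e$ have probability $\pi_e$. Expand the product of the densities \eqref{eq:density} over $i\in I_e$. The product of the short indicators contributes $h^{|I_e|}\cS_hG_e(z_{I_e})$. Every other term averages $G_e$ over all of $[0,1/2]$ in some variable, and so contributes its mass times $\overline G_e$. Summing over $e$ and adding the contribution of $u^\circ$ gives \eqref{eq:channel}.
\end{proof}

Transmitting a function of one variable at resolution $h$ thus costs a factor of order $h$ in amplitude. If the frequency is squared at every stage, these losses multiply to a fixed power of the final frequency. The resulting doubly exponential growth resembles the construction of \citet{DH} for quantifier elimination.

Let $q_\nu(y)=\dist(y,\nu^{-1}\mathbb Z)^2$ and $\widetilde q_\nu=\cS_{1/(2\nu)}q_\nu-1/(48\nu^2)$. The function $\widetilde q_\nu$ is even and has period $1/\nu$. It equals $q_\nu$ on $[0,1/(4\nu)]$. It is nondecreasing on $[0,1/(2\nu)]$, because there $q_\nu(y+\frac1{4\nu})\geq q_\nu(y-\frac1{4\nu})$. Consequently
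\begin{equation}\label{eq:clip}
\min\{\widetilde q_\nu,\theta_\nu\}=\min\{q_\nu,\theta_\nu\},\qquad\theta_\nu:=1/(16\nu^2).
\end{equation}

\begin{lemma}\label{le:square}
Let $\nu_j=2^{2^j+2}$. For every $j\geq0$ there is a problem with $j+1$ stages such that
\begin{equation}\label{eq:table}
W_0(z)=\kappa_j+A_j\sum_{i=1}^n\widetilde q_{\nu_j}(z_i),\qquad z\in\mathbf Z_0 .
\end{equation}
The number of polyhedra per stage is bounded in terms of $n$, and their coefficients have $O(\log\nu_j)$ bits. The problem and the rationals $\kappa_j$, $A_j$ can be computed in time polynomial in $\log\nu_j$. For all large $j$, $A_j\geq\nu_j^{-5/2}$.
\end{lemma}

\begin{proof}
At the last stage $\Phi=(u_1-1/4)^2$. The relation $u_1=1/4+\dist(y,\frac18\mathbb Z)$ defines the query $q_8$. Apply Lemma~\ref{le:channel} with $h=1/16$ and one copy of this query on each coordinate. This gives \eqref{eq:table} for $j=0$, with $A_0\geq1/(4^nn\nu_0)$.

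Now suppose that $\Phi$ is the right side of \eqref{eq:table}. Write $\nu=\nu_j$ and $\nu'=\nu_{j+1}=\nu^2/4$. Consider the query in one variable $y$ defined by
\[
u\in\mathbf Z_0,\qquad u_1+4u_2/\nu-y\in\tfrac14\mathbb Z,\qquad u_i=1/4\quad(i\geq3).
\]
It uses a bounded number of polyhedra. Both $1/4$ and $1/\nu$ are periods of $\widetilde q_\nu$, so
\[
G(y)=\kappa_j+A_j\min_{v\in\mathbb R}\big\{\widetilde q_\nu(y-4v/\nu)+\widetilde q_\nu(v)\big\}.
\]
With $q_\nu$ in place of $\widetilde q_\nu$, the minimum is
\[
\min_{\alpha,\beta\in\mathbb Z}\ \min_{v\in\mathbb R}\big\{(y-4v/\nu-\alpha/\nu)^2+(v-\beta/\nu)^2\big\}
=\min_{\alpha,\beta\in\mathbb Z}\frac{(y-\alpha/\nu-4\beta/\nu^2)^2}{1+16/\nu^2}
=\frac{q_{\nu'}(y)}{1+16/\nu^2}.
\]
This is less than $4/\nu^4$, which is at most $\theta_\nu$ since $\nu\geq8$. By \eqref{eq:clip} and nonnegativity, the minimum with $\widetilde q_\nu$ has the same value.

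Prepend a stage by Lemma~\ref{le:channel}, with $h=1/(2\nu')$ and one copy of this query on each coordinate. This gives \eqref{eq:table} for $j+1$, with
\[
A_{j+1}=\frac{A_j}{(1+16/\nu^2)\,2\nu'\,4^{n-1}n}\geq\frac{A_j}{4^nn\,\nu_{j+1}} .
\]
The new constant $\kappa_{j+1}$ is explicit, because $\Phi(u^\circ)=\kappa_j$ and $q_{\nu'}$ has mean $1/(12\nu'^2)$. Since $\nu_0\cdots\nu_j\leq4^j\nu_j^2$, we obtain $A_j\geq(4^{n+1}n)^{-(j+1)}\nu_j^{-2}$. This exceeds $\nu_j^{-5/2}$ for large $j$.
\end{proof}

The proof of the second part of the next theorem stores discrete variables in the digits of a real number, as in hardness proofs for simultaneous Diophantine approximation \citep{Lagarias}.

\begin{theorem}\label{th:multiple}
There is an absolute constant $c>0$ such that the following hold for every $n\geq2$, with $m=n$ and noise uniform on $[0,1]^n$.
\begin{enumerate}
\item[(i)] For a sequence $\epsilon\to0$ there are problems with $T=O(\log\log(1/\epsilon))$ and $L=O(\log(1/\epsilon))$ for which every $(N,d)$-approximation of $W_0$ satisfies
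\[
Nd^n\geq\epsilon^{-n/5}.
\]
\item[(ii)] Under ETH, no algorithm computes $W_0(z_0)$ to within $\epsilon$ in time $(LT)^{O(1)}\epsilon^{-c(n-1)}$.
\end{enumerate}
The implied constants may depend on $n$.
\end{theorem}

\begin{proof}
(i) Take the problem of Lemma~\ref{le:square} with $j$ large, $\nu=\nu_j$ and $\epsilon=\nu^{-9/2}/64$. The lattice $\nu^{-1}\mathbb Z^n$ divides $\mathbf Z_0$ into $(\nu/4)^n$ cubes. At the centre of each cube, $W_0$ exceeds all its boundary values by at least $A_j\theta_\nu\geq4\epsilon$.

Consider a polynomial of the approximation that is active at the centre. Its value there exceeds its own boundary values by at least $2\epsilon$. It therefore has a critical point inside the cube, and keeps one after any small linear perturbation. By Sard's theorem, each of the $N$ polynomials can be so perturbed that all its real critical points are nondegenerate. By B\'ezout's theorem it then has at most $d^n$ of them. Hence $Nd^n\geq(\nu/4)^n\geq\epsilon^{-n/5}$ for large $j$.

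(ii) Let a simple graph on $b$ vertices be given, with $b$ large, and put $g=\lceil b/(n-1)\rceil$. Assign distinct pairs $(i(v),r(v))\in\{1,\ldots,n-1\}\times\{1,\ldots,g\}$ to the vertices, and set
\[
\vartheta_v(z)=64^{r(v)}z_{i(v)}.
\]
Write $\langle\cdot\rangle$ for the distance to the nearest integer. Consider the $H\leq b^2$ conditions
\begin{equation}\label{eq:conditions}
\langle3\vartheta_v\rangle\leq\tfrac18\quad\text{for each vertex }v,\qquad
\langle\vartheta_v-\vartheta_{v'}-\tfrac12\rangle\leq\tfrac14\quad\text{for each edge }vv'.
\end{equation}
Each has the form $\langle\varphi_e\rangle\leq\rho_e$. The affine function $\varphi_e$ depends on one or two of the first $n-1$ coordinates, with nonzero even integer coefficients.

Let $\nu=\nu_j$ be the least term of the sequence with $\nu\geq64^{g+1}$, so that $\nu\leq64^{2(g+1)}$. Take the problem of Lemma~\ref{le:square}, and let $\Phi$ be its function \eqref{eq:table}. For each condition define a query by
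\[
|\nu(u_1-1/4)-\varphi_e(y)|\leq\rho_e,\qquad u_i=1/4\quad(i\geq2).
\]
These controls lie in $\mathbf Z_0$, since $|\varphi_e|+\rho_e\leq2\cdot64^g\leq\nu/32$. The query equals
\[
G_e(y)=\kappa_j+A_j\,\widetilde q_\nu\big((\langle\varphi_e(y)\rangle-\rho_e)_+/\nu\big).
\]
It is a function of $\varphi_e$ with period 1. Each variable runs through a whole number of periods on $[0,1/2]$, so the averaging requirement holds. The mean $\overline G_e$ is the integral of an explicit quadratic spline with a bounded number of pieces, and can be computed exactly.

Prepend the stage of Lemma~\ref{le:channel} with $h=1/\nu$. Then prepend a stage that admits every $u\in\mathbf Z_0$. The optimal value of the resulting problem is
\[
\kappa^*+\min_{z\in\mathbf Z_0}\sum_e\pi_e\,h^{|I_e|}\,\cS_h(G_e-\kappa_j)(z_{I_e}),
\]
where $\kappa^*$ is computable in polynomial time and all terms of the sum are nonnegative. On the averaging cubes, each $\vartheta_v$ differs from its value at the centre by at most $1/128$.

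Suppose the graph has a proper colouring $\chi$ with values in $\{0,1,2\}$. Give each $z_i$ the first digit 16 in base 64. Give $z_{i(v)}$ the digit $\lfloor64\chi(v)/3\rfloor$ in position $r(v)+1$, and let all other digits be zero. Then $z\in\mathbf Z_0$, and $\langle\vartheta_v-\chi(v)/3\rangle\leq1/64+1/128\leq1/32$ on the averaging cubes. Since $3/32\leq1/8$ and $1/6+1/16\leq1/4$, all conditions \eqref{eq:conditions} hold there. The optimal value is $\kappa^*$.

Suppose the graph is not 3-colourable, and let $z\in\mathbf Z_0$. If some vertex has $\langle3\vartheta_v\rangle\geq1/4$, its condition is violated by at least $1/8$. Otherwise every $\vartheta_v$ is within $1/12$ of a multiple of $1/3$. These multiples, taken modulo 1, define a colouring, and some edge has equal colours at its ends. That edge has $\langle\vartheta_v-\vartheta_{v'}\rangle\leq1/6$, so its condition is violated by at least $1/12$. In either case some condition is violated by at least $1/12-3/128\geq1/20$ throughout its averaging cube. For large $b$ the optimal value therefore exceeds $\kappa^*$ by at least
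\[
\frac{h^2}{4^nH}\cdot\frac{A_j}{400\nu^2}\ \geq\ \frac{\nu^{-13/2}}{400\cdot4^nb^2}\ \geq\ 3\nu^{-7}.
\]

Accuracy $\epsilon=\nu^{-7}\geq2^{-84(g+1)}$ thus decides 3-colourability. Both $L$ and $T$ are polynomial in $b$, and $(g+1)(n-1)\leq b+2n$. The supposed algorithm would take time $b^{O(1)}2^{84cb}$. This contradicts ETH for a small $c$ that does not depend on $n$.
\end{proof}

The order of the exponent cannot be raised. By \eqref{eq:smoothing}, step functions on $O((KT^2/\epsilon)^n)$ cells introduce an error $O(\epsilon/T)$ per stage. By Hoeffding's inequality, $T^4\epsilon^{-2}L^{O(1)}$ samples per cell estimate all expectations to the same accuracy with high probability. Each sample requires one polynomial optimization of fixed dimension per cell. Samples of $L^{O(1)}$ bits suffice, since by (A1) the integrand has at most $2^{L^{O(1)}}$ monotone pieces on any coordinate line. A randomized grid therefore takes time $(KLT)^{O(1)}\epsilon^{-2n-2}$ for fixed $n$. Our reductions are deterministic, so the lower bounds cover randomized algorithms under the randomized form of ETH.

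\section{Conclusion and future work}\label{sec:conclusion}

For stochastic control with polynomial data and piecewise polynomial noise densities, the best exponent of $1/\epsilon$ is zero for one state. Under the randomized form of ETH it is of order $n$ for every $n\geq2$. In the first case the exact order is $2^{\Theta(\sqrt{\log L\,\log(1/\epsilon)})}$, up to factors polynomial in $K$, $L$ and $T$, and a point-wise maximum of polynomial cuts attains it. In the second case, no choice of the number and degree of the cuts avoids a power of $1/\epsilon$. The dividing line is Lemma~\ref{le:local}, which rests on the ordering of a scalar state.

Two questions remain. The problems of Theorem~\ref{th:multiple} are nonconvex, and we do not know whether convex problems with several states admit a subpolynomial bound. It is also open whether the bound of Theorem~\ref{th:upper} can be reached by semidefinite programs alone, which would be a step towards a practical method.

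\end{document}
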